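\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Es}{\mathbb{E}_{s}}
\newcommand{\Ps}{P_{s}}
\newcommand{\Et}{\mathbb{E}_{\boldsymbol\theta}}
\newcommand{\FDRdir}{\mathrm{FDR}_{\mathrm{dir}}}
\newcommand{\FDPdir}{\mathrm{FDP}_{\mathrm{dir}}}
\newcommand{\STSdir}{\mathrm{STS}_{\mathrm{dir}}}

\title{Short Proofs of Adaptive Directional\\ False Discovery Rate Control}
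\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two theorems of Leung and Tran state that the Storey--Taylor--Siegmund
procedure and the data-masking procedure ZDIRECT control the directional false
discovery rate under independence. We give short, self-contained proofs of
both, with the same assumptions and the same constants. Once the signs of the
observations are fixed, each theorem follows from moving a single $p$-value.
No martingale, filtration or binomial moment is needed. For ZDIRECT, the usual
optional stopping lemma is replaced by one observation: reflecting a rejected
$p$-value moves the ``$+1$'' in the stopping rule to the other side of the
inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $z_1,\dots,z_m$ be independent real statistics, where the law of $z_i$ is
governed by an unknown $\theta_i\in\mathbb{R}$, and write
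$[m]\equiv\{1,\dots,m\}$. The procedures studied here select a set
$\cR\subseteq[m]$ and assert, for each $i\in\cR$, that $\theta_i$ has the sign
of $z_i$. With $\sgn(0)\equiv0$, the assertion is wrong exactly when $i$
belongs to
\[
\cN\equiv\{i:\sgn(z_i)\ne\sgn(\theta_i)\}.
\]
The directional false discovery proportion and rate are
\[
\FDPdir\equiv\frac{|\cR\cap\cN|}{1\vee|\cR|},
\qquad
\FDRdir\equiv\Et[\FDPdir].
\]

\citet{BY05} proved that the procedure of \citet{BH95} keeps $\FDRdir$ below
its nominal level $q\in(0,1)$. The two main theorems of \citet{LT} do the same
for two adaptive procedures. The first concerns the procedure of \citet{STS}.
Its proof combines optional stopping with four lemmas: a likelihood ratio
inequality, a conditional probability bound, a reverse supermartingale and a
binomial moment. The second concerns their masking procedure ZDIRECT, and rests
on the optional stopping lemma of \citet[Lemma~2]{LF}.

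The shortest alternative that we can assemble from the literature is to
condition on the signs of the $z_i$, as \citet{HS} do for closed testing, and
then to quote a theorem on the ordinary false discovery rate. This leaves the
work inside the quoted theorems. In particular, ZDIRECT still needs the
Lei--Fithian lemma, whose proof builds an auxiliary random set to handle coins
of unequal bias and then stops a reverse supermartingale.

We keep the conditioning step and prove the rest directly, by establishing one
inequality, \eqref{eq:key} below, for each procedure. For the first theorem
(Section~\ref{sec:sts}) this is an economical arrangement of known ideas. For
the second (Section~\ref{sec:zdirect}) we remove the optional stopping lemma
altogether, by reading a second stopping time off the run of the algorithm.
The complete proofs are in Appendices~\ref{app:sts} and~\ref{app:zdirect}.
They invoke no result from the multiple testing literature.

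\subsection{Notation and assumptions}

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\Et$ for
expectation at fixed $\theta_1,\dots,\theta_m$. When $\theta_i=\theta$, the
statistic $z_i$ has distribution function $F_{i,\theta}$ and Lebesgue density
$f_{i,\theta}>0$. The assumptions are those of \citet{LT}.

\begin{assumption}\label{as:symm}
Each null density $f_{i,0}$ is known and even.
\end{assumption}

\begin{assumption}\label{as:mlr}
For each $i$ and all $a<b$, the ratio $f_{i,b}/f_{i,a}$ is nondecreasing.
\end{assumption}

Put $u_i\equiv F_{i,0}(z_i)$. By Assumption~\ref{as:symm}, the two-sided
$p$-value is
\begin{equation}\label{eq:p}
p_i\equiv2F_{i,0}(-|z_i|)=
\begin{cases}
2u_i&\text{if }z_i<0,\\
2(1-u_i)&\text{if }z_i>0.
\end{cases}
\end{equation}
We discard the null event on which some $z_i=0$ or some $p_i=1/2$. The symbols
$\Ps$ and $\Es$ denote probability and expectation given that the sign vector
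$(\sgn(z_i))_{i\in[m]}$ equals $s\in\{-1,1\}^m$. Under $\Ps$ the set $\cN$ is
not random.

Finally, define the \emph{share} of an index $i$ in a set $\cB\subseteq[m]$ by
\[
w_i(\cB)\equiv\frac{\mathbf{1}(i\in\cB)}{1\vee|\cB|}.
\]
Each proof exhibits a random set $\cB$, the same for all $i$, such that
\begin{equation}\label{eq:key}
\Es[w_i(\cR)]\le q\,\Es[w_i(\cB)]\qquad\text{for every }i\in\cN.
\end{equation}
We have $\sum_{i\in\cN}w_i(\cR)=\FDPdir$, and the shares in a nonempty set add
up to one. So summing \eqref{eq:key} over $i\in\cN$ gives
\begin{equation}\label{eq:sum}
\Es[\FDPdir]\le q\,\Ps(\cB\ne\varnothing).
\end{equation}

\section{Directional control with the Storey--Taylor--Siegmund procedure}
\label{sec:sts}

\begin{algorithm}[$\STSdir$ at level $q\in(0,1)$]\label{alg:sts}
Fix $\lambda\in(0,1)$. Let $\cA\equiv\{i:p_i>\lambda\}$ and
$\cR(t)\equiv\{i:p_i\le t\}$, and compute
\begin{equation}\label{eq:thr}
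t_q^\lambda\equiv\max\left\{t\in[0,\lambda]:
\frac{1+|\cA|}{1-\lambda}\cdot\frac{t}{1\vee|\cR(t)|}\le q\right\}.
\end{equation}
Declare the sign $\sgn(z_i)$ for each $i\in\cR\equiv\cR(t_q^\lambda)$.
\end{algorithm}

The maximum exists: the set in \eqref{eq:thr} contains $0$, and it is closed
under increasing limits because $|\cR(t)|$ is nondecreasing. The next result is
Theorem~2.1 of \citet{LT}, where $\cN$ is written $\mathcal{S}(1)$.

\begin{theorem}[$\FDRdir$ control of $\STSdir$]\label{thm:sts}
If $z_1,\dots,z_m$ are independent and Assumptions~\ref{as:symm}
and~\ref{as:mlr} hold, then Algorithm~\ref{alg:sts} satisfies
\[
\FDRdir\le\Bigl(1-\Et\bigl[\lambda^{|\cN|}\bigr]\Bigr)q\le q.
\]
\end{theorem}

The proof in Appendix~\ref{app:sts} takes for $\cB$ a subset of $\cA$ that
contains each index of $\cN$ independently with probability $1-\lambda$. The
factor $1-\lambda^{|\cN|}$ is then just the probability that $\cB$ is nonempty.

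Two further ideas in that proof are borrowed. Replacing one $p$-value by a
constant is the leave-one-out method used for adaptive procedures by
\citet{BKY} and \citet{BR}. Bounding a sum over the nulls, instead of a
separate moment for each null, is the approach of \citet{ZZ} and \citet{IWR};
Proposition~4.8 of the latter contains the related factor $1-\lambda^m$.

\section{Directional control with data masking}\label{sec:zdirect}

ZDIRECT initially replaces each $u_i$ by a masked value, which in terms of
$p_i$ is
\[
u_i'\equiv
\begin{cases}
\tfrac12\bigl(p_i\wedge(1-p_i)\bigr)&\text{if }z_i<0,\\[2pt]
1-\tfrac12\bigl(p_i\wedge(1-p_i)\bigr)&\text{if }z_i>0.
\end{cases}
\]
This value reveals the sign of $z_i$ but does not distinguish $p_i$ from
$1-p_i$. The acceptance region $u_i\in(0.25,0.75)$ of \citet{LT} is the region
$p_i>1/2$, so their algorithm reads as follows.

\begin{algorithm}[ZDIRECT at level $q\in(0,1)$]\label{alg:zdirect}
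Start from the masked set $\cM_0\equiv[m]$. For $t=0,1,\dots$:
\begin{enumerate}
\item Form $\cA_t\equiv\{i\in\cM_t:p_i>1/2\}$ and
$\cR_t\equiv\{i\in\cM_t:p_i\le1/2\}$.
\item If $\cM_t=\varnothing$ or
\begin{equation}\label{eq:stop}
1+|\cA_t|\le q\,|\cR_t|,
\end{equation}
set $\hat t\equiv t$, declare the sign $\sgn(z_i)$ for each
$i\in\cR\equiv\cR_{\hat t}$, and stop.
\item Otherwise choose $\cM_{t+1}\subsetneq\cM_t$ by any measurable rule that
uses only the sets chosen so far and the partial data $(u_i')_{i\in\cM_t}$,
$(u_i)_{i\notin\cM_t}$.
\end{enumerate}
\end{algorithm}

As $q<1$, condition \eqref{eq:stop} is equivalent to the original condition
$(1+|\cA_t|)/(1\vee|\cR_t|)\le q$. The clause $\cM_t=\varnothing$ makes explicit
that nothing is declared if this condition is never met. A rule that uses
independent randomization is covered by conditioning on that randomization. The
next result is Theorem~3.1 of \citet{LT}.

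\begin{theorem}[$\FDRdir$ control of ZDIRECT]\label{thm:zdirect}
If $z_1,\dots,z_m$ are independent and Assumptions~\ref{as:symm}
and~\ref{as:mlr} hold, then Algorithm~\ref{alg:zdirect} satisfies
$\FDRdir\le q$, whatever rule is used in step~3.
\end{theorem}

The proof in Appendix~\ref{app:zdirect} takes a rejected index $i$ and reflects
$p_i$ to $1-p_i$. Step~3 cannot see this change, whose only effect is to move
$i$ from $\cR_t$ to $\cA_t$. In terms of the reflected data, \eqref{eq:stop}
becomes
\begin{equation}\label{eq:shift}
|\cA_t|\le q\,(1+|\cR_t|).
\end{equation}
This condition does not mention $i$. Hence one set $\cB$ serves for every
index: the set $\cA_t$ at the first step where \eqref{eq:shift} holds.

Flipping one coordinate is the idea behind the leave-one-out analysis of the
knockoff filter by \citet[Appendix~A.1]{BCS}, which is the closest precedent.
There the order of the hypotheses is fixed by their scores, each index has its
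own modified threshold, and a separate lemma shows that the relevant thresholds
agree. Related flip-one and leave-one-out arguments for competition tests
appear in \citet{DF} and \citet[Appendix~D.1]{LBSR}; the latter also reduces
leave-one-out thresholds to a common one. Our point is that with the explicit
rule \eqref{eq:shift}, a single flip suffices even when the order is chosen
interactively. We have not seen the interactive case treated in this way.

\medskip
\noindent\textbf{Remark.}
The filtration in the proof of \citet{LT} starts from the set
$\hat{\mathcal H}_0=\{i:\sgn(z_i)E_i\ne\sgn(\theta_i)\}$ alone, where
$E_i=\sgn(1/2-p_i)$. It omits the masked values, so it need not make
$\cM_{t+1}$ measurable. The masked values cannot simply be added, because
together with $\hat{\mathcal H}_0$ they determine $E_i$ whenever
$\theta_i\ne0$. Conditioning on the signs avoids this difficulty.

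\section{Discussion}\label{sec:discussion}

The proofs give slightly more than the theorems state. Both bounds hold
conditionally on the signs. Assumption~\ref{as:mlr} enters only through the
conditional density $g_i$ of $p_i$ for $i\in\cN$. Theorem~\ref{thm:sts} needs
only $\int_0^xg_i\le x$, which is the conditional validity of \citet{HS}.
Theorem~\ref{thm:zdirect} needs only $g_i(x)\le g_i(1-x)$ for $x<1/2$, which is
the mirror-conservativeness of \citet{LF}.

\citet{LF} also let the update rule see the counts $|\cA_t|$ and $|\cR_t|$.
ZDIRECT does not allow this, but the argument covers it. One defines $\cB$ from
a second run on the same data, stopped by \eqref{eq:shift}, in which the rule
is handed $|\cA_t|-1$ and $|\cR_t|+1$ in place of the true counts. For the
reflected data these numbers are the true counts of the original data, so the
induction in Lemma~\ref{lem:reflect} goes through as before.

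\appendix

\section{Proof of Theorem~\ref{thm:sts}}\label{app:sts}

We begin with the only distributional fact used in either proof. It is a
standard consequence of a monotone likelihood ratio; compare \citet{ZSS} and
\citet{HS}.

\begin{lemma}\label{lem:signs}
Under $\Ps$, the $p_i$ are independent with densities $g_i$ on $(0,1)$, and
$g_i$ is nondecreasing for every $i\in\cN$.
\end{lemma}

\begin{proof}
The conditioning restricts each $z_i$ separately, so it preserves independence.
The unconditional density of $u_i$ is
$\ell_i\equiv(f_{i,\theta_i}/f_{i,0})\circ F_{i,0}^{-1}$. Now use \eqref{eq:p}
and Assumption~\ref{as:mlr}. If $s_i=-1$, then $g_i(x)\propto\ell_i(x/2)$, and
$i\in\cN$ means $\theta_i\ge0$, in which case $\ell_i$ is nondecreasing. If
$s_i=1$, then $g_i(x)\propto\ell_i(1-x/2)$, and $i\in\cN$ means $\theta_i\le0$,
in which case $\ell_i$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sts}]
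Work under $\Ps$. For $j\in\cN$, the distribution function $G_j$ of $p_j$ is
convex on $[0,1]$ by Lemma~\ref{lem:signs}, so $G_j(x)\le x$. Therefore
\[
\cB\equiv\{j\in\cN:G_j(p_j)>\lambda\}\subseteq\cA.
\]
The $G_j(p_j)$ are independent and uniform, so each $j\in\cN$ lies in $\cB$
independently with probability $1-\lambda$.

Fix $i\in\cN$. Let $\tau$ and $r\ge1$ be the threshold and the number of
rejections when $p_i$ is replaced by $0$. Both are functions of
$p_{-i}\equiv(p_j)_{j\ne i}$. If $i\in\cR$, then $p_i\le t_q^\lambda\le\lambda$,
so the replacement changes neither $\cA$ nor any $\cR(t)$ with
$t\ge t_q^\lambda$; hence $\tau=t_q^\lambda$ and $r=|\cR|$. Thus
$w_i(\cR)\le\mathbf{1}(p_i\le\tau)/r$ in all cases. Using $G_i(\tau)\le\tau$,
then \eqref{eq:thr} for the modified data, and then $\cB\subseteq\cA$, we get
\[
\Es[w_i(\cR)\mid p_{-i}]
\le\frac{\tau}{r}
\le\frac{q(1-\lambda)}{1+|\cA\setminus\{i\}|}
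\le\frac{q(1-\lambda)}{1+|\cB\setminus\{i\}|}
=q\,\Es[w_i(\cB)\mid p_{-i}].
\]
This proves \eqref{eq:key}. By \eqref{eq:sum},
$\Es[\FDPdir]\le q(1-\lambda^{|\cN|})$, and averaging over $s$ finishes the
proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:zdirect}}\label{app:zdirect}

Fix the signs $s$, so that the run of Algorithm~\ref{alg:zdirect} is a function
of $p=(p_1,\dots,p_m)$. Let $\sigma$ be the first step at which
\eqref{eq:shift} holds, and put
\[
\cB\equiv\cA_\sigma.
\]
Either reason for stopping implies \eqref{eq:shift}, so $\sigma$ exists and
$\sigma\le\hat t$. Given an index $i$, let $p^*$ be $p$ with $p_i$ replaced by
$1-p_i$, and mark with a star everything computed from $p^*$. The following
lemma is deterministic.

\begin{lemma}\label{lem:reflect}
If $i\in\cR$, then $i\in\cB^*$ and $|\cB^*|\le q\,|\cR|$.
\end{lemma}

\begin{proof}
Since $i\in\cR$, we have $p_i<1/2$ and $i\in\cM_t$ for all $t\le\hat t$. We
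show by induction on $t\le\hat t$ that $\sigma^*\ge t$ and $\cM_t^*=\cM_t$.
This is clear for $t=0$. If it holds up to step $t$, then
\[
\cA_t^*=\cA_t\cup\{i\},\qquad\cR_t^*=\cR_t\setminus\{i\},
\]
so at step $t$ condition \eqref{eq:shift} for $p^*$ is the same inequality as
\eqref{eq:stop} for $p$.

If $t<\hat t$, this inequality fails. Then $\hat t^*\ge\sigma^*>t$, and both
runs continue. Because $i$ is masked, they have the same partial data, so
$\cM_{t+1}^*=\cM_{t+1}$. This completes the induction.

At $t=\hat t$ the inequality holds, because $\cM_{\hat t}\ne\varnothing$. Hence
$\sigma^*=\hat t$ and $\cB^*=\cA_{\hat t}\cup\{i\}$, a set of size
$1+|\cA_{\hat t}|\le q\,|\cR|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zdirect}]
Let $g(p)\equiv\prod_jg_j(p_j)$ be the density of $p$ under $\Ps$, and fix
$i\in\cN$. We claim that, pointwise in $p$,
\[
w_i(\cR)\,g(p)\le q\,w_i(\cB^*)\,g(p^*).
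\]
If $i\notin\cR$, the left side is zero. If $i\in\cR$, then
$w_i(\cR)\le q\,w_i(\cB^*)$ by Lemma~\ref{lem:reflect}, and $g(p)\le g(p^*)$ by
Lemma~\ref{lem:signs}, since $p_i<1-p_i$. The reflection $p\mapsto p^*$
preserves Lebesgue measure on $(0,1)^m$, so integrating the claim gives
\eqref{eq:key}. By \eqref{eq:sum}, $\Es[\FDPdir]\le q$, and averaging over $s$
finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barber et~al.(2020)]{BCS}
Barber, R.~F., Cand\`es, E.~J. and Samworth, R.~J. (2020).
Robust inference with knockoffs.
\emph{Ann. Statist.} \textbf{48}, 1409--1431. arXiv:1801.03896.

\bibitem[Benjamini and Hochberg(1995)]{BH95}
Benjamini, Y. and Hochberg, Y. (1995).
Controlling the false discovery rate: a practical and powerful approach to
multiple testing.
\emph{J. R. Stat. Soc. Ser. B} \textbf{57}, 289--300.

\bibitem[Benjamini et~al.(2006)]{BKY}
Benjamini, Y., Krieger, A.~M. and Yekutieli, D. (2006).
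Adaptive linear step-up procedures that control the false discovery rate.
\emph{Biometrika} \textbf{93}, 491--507.

\bibitem[Benjamini and Yekutieli(2005)]{BY05}
Benjamini, Y. and Yekutieli, D. (2005).
False discovery rate--adjusted multiple confidence intervals for selected
parameters.
\emph{J. Amer. Statist. Assoc.} \textbf{100}, 71--81.

\bibitem[Blanchard and Roquain(2009)]{BR}
Blanchard, G. and Roquain, E. (2009).
Adaptive false discovery rate control under independence and dependence.
\emph{J. Mach. Learn. Res.} \textbf{10}, 2837--2871.

\bibitem[Deng and Fu(2026)]{DF}
Deng, M. and Fu, Y. (2026).
The randomized BH procedure: a generalized framework encompassing conformal and
competition tests. arXiv:2607.07245.

\bibitem[Heller and Solari(2023)]{HS}
Heller, R. and Solari, A. (2023).
Simultaneous directional inference. arXiv:2301.01653.

\bibitem[Ignatiadis et~al.(2026)]{IWR}
Ignatiadis, N., Wang, R. and Ramdas, A. (2026).
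Tiny but uniform improvements of adaptive BH procedures via compound e-values.
arXiv:2603.21424.

\bibitem[Lee et~al.(2026)]{LBSR}
Lee, J., Barber, R.~F., Samworth, R.~J. and Ren, Z. (2026).
Compound p-values for competition-based testing. arXiv:2610.20411.

\bibitem[Lei and Fithian(2018)]{LF}
Lei, L. and Fithian, W. (2018).
AdaPT: an interactive procedure for multiple testing with side information.
\emph{J. R. Stat. Soc. Ser. B} \textbf{80}, 649--679.

\bibitem[Leung and Tran(2022)]{LT}
Leung, D. and Tran, N. (2022).
Adaptive procedures for directional false discovery rate control.
arXiv:2201.05828.

\bibitem[Storey et~al.(2004)]{STS}
Storey, J.~D., Taylor, J.~E. and Siegmund, D. (2004).
Strong control, conservative point estimation and simultaneous conservative
consistency of false discovery rates: a unified approach.
\emph{J. R. Stat. Soc. Ser. B} \textbf{66}, 187--205.

\bibitem[Zhao and Zhou(2024)]{ZZ}
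Zhao, H. and Zhou, H. (2024).
$\tau$-censored weighted Benjamini--Hochberg procedures under independence.
\emph{Biometrika} \textbf{111}, 479--496.

\bibitem[Zhao et~al.(2019)]{ZSS}
Zhao, Q., Small, D.~S. and Su, W. (2019).
Multiple testing when many $p$-values are uniformly conservative, with
application to testing qualitative interaction in educational interventions.
\emph{J. Amer. Statist. Assoc.} \textbf{114}, 1291--1304.

\end{thebibliography}

\end{document}
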